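\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sharp Threshold and the Price of Subsampling for the Detection of Cartoon-Like Images in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection, in white noise of level $\eps$, of a piecewise $C^2$ image whose edge is a closed curve of bounded curvature and length. The enclosed region may have thin parts. The detection threshold for the squared $L^2$ norm is $\eps^{4/3}$ times a multiple of the integral of $|\mathrm{jump}|^{2/3}$ along the edge. The multiple contains a universal constant, defined by a limit, and is sharp on every sublevel set of this integral below a fixed level. We also determine what is lost when only $m$ linear measurements of the noisy image are taken. If $m$ is at least polylogarithmic in $1/\eps$, the threshold becomes $\max\{\eps^{4/3},\eps m^{-1/6},\eps^{6/7}m^{-3/7}\}$ up to logarithmic factors. Random nonadaptive measurements attain this bound, and adaptive ones do not improve it.
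\end{abstract}

\section{Introduction}

Shearlet systems are generated by parabolic scaling, shearing and translation. They locate curved edges \cite{KP} and give almost optimally sparse approximations of cartoon-like images \cite{KL}. Building on \cite{ADH05}, Petersen \cite{Pet} examined them as detectors, using tests that look for one large coefficient in a subsampled system. His paper closes with three questions. Which natural images can be detected? How much signal strength does further subsampling cost? Can promising shearlets be combined into an optimal test for cartoon-like images? We treat all three for cartoon-like images in the continuous white noise model
\[
Y(u)=\ip fu+\eps Z(u),\qquad u\in L^2(\R^2),
\]
where $Z$ is standard white noise and the null hypothesis is $f=0$.

Fix $\nu,\Lambda\ge100$. The class $\cE$ consists of the functions
\[
f=f_0+f_1\chi_B ,
\]
where $f_0,f_1$ are supported in $[0,1]^2$ and have $C^2$ norm at most $1$, and $B\subset[0,1]^2$ is bounded by a simple closed $C^2$ curve $\Gamma$ of curvature at most $\nu$ and length at most $\Lambda$. This is the class of \cite[Definition 2.2]{Pet2} with norm and length bounds added. It allows $B$ to have thin necks. Our lower bounds use such necks, so they do not apply to the star-shaped variant in \cite{KL}.

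The first result, Theorem \ref{thm:sharp}, concerns the functional
\begin{align}\label{eq:Theta}
\Theta(f)=\frac{\gamma}{2}\,\nu^{1/3}\int_\Gamma|f_1|^{2/3}\,ds ,
\end{align}
where $\gamma\in(0,10)$ is a universal constant, defined by a limit in Definition \ref{def:gamma}. For each $\eta>0$ a single test detects all $f\in\cE$ with $\|f\|^2\ge(\Theta(f)+\eta)\eps^{4/3}$. This is sharp. For every $\vartheta$ below a fixed level, the risk of the best test on $\{\Theta\le\vartheta\}$ drops from $1$ to $0$ at
\[
\|f\|^2=\vartheta\,\eps^{4/3}.
\]
The test chains parabolic atoms, as proposed in \cite{Pet}, and reads $O(\eps^{-2}\log^9(1/\eps))$ coefficients. Its generators are compactly supported, but need not have vanishing moments. Single coefficients do not reveal the hardest images: a band of width $O(\eps^{4/3})$ has inner product $O(\eps)$ with every normalized $\ell\times\ell^2$ atom coming from a bounded generator.

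The second result, Theorem \ref{thm:budget}, describes the cost of subsampling. Suppose that only $m$ linear measurements of $Y$ may be taken, where $m$ is at least polylogarithmic in $1/\eps$. Up to logarithmic factors, the threshold for $\|f\|^2$ on $\cE$ is then
\[
\eps^{6/7}m^{-3/7}\ \text{ if } m\le\eps^{-6/11},\qquad
\eps\, m^{-1/6}\ \text{ if } \eps^{-6/11}\le m\le\eps^{-2},\qquad
\eps^{4/3}\ \text{ if } m\ge\eps^{-2}.
\]
The lower bound holds for arbitrary, adaptively chosen measurements. In particular the number of coefficients in the first result is optimal up to logarithms.

Sharp constants in detection are classical for ellipsoids of smooth functions \cite{Erm,IS} and for parametric shapes \cite{ADH05}. For nonparametric families of curves, the closest results we know leave a gap. It is a constant factor for filaments in point clouds \cite{ADH06}, and a factor $\log^{3/2}$ for bands around $C^2$ curves in Gaussian noise \cite{ACD}. Tests based on chains of parabolic boxes go back to \cite{ADH06,AEL}; see also \cite{AGNB}. Budgets on the number of inspected pixels are studied for straight edges in \cite{Hor} and for curved edges in \cite{Wang}. We know of no earlier sharp constant or measurement trade-off for cartoon-like images.

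Several ideas are borrowed. Second moment bounds for random paths come from \cite{ACHZ}, and the information bound for adaptive measurements from \cite{ACDa}. Lemma \ref{lem:moment} adapts to a minimax setting the argument by which Junk and Lacoin \cite{JL} exploit rare favorable stretches of a directed polymer. A small change of the noise level is used in \cite{NW} to link weak and strong testing, and Lemma \ref{lem:noise} is in that spirit.

Section \ref{sec:ribbons} treats a model problem, the detection of a thin ribbon, and defines $\gamma$. Subsection \ref{sec:frame} collects the geometry needed to pass to cartoon-like images. The two theorems are proved in Subsections \ref{sec:sharp} and \ref{sec:budget}.

\section{Detection of Thin Ribbons}\label{sec:ribbons}
\subsection{Problem Setup}

Tests may be randomized. The \emph{risk} of a test against a class $\mathcal F$ is $\Prob_0(\text{reject})+\sup_{f\in\mathcal F}\Prob_f(\text{accept})$. A family of tests is \emph{asymptotically powerful} if its risk tends to $0$, and \emph{asymptotically powerless} if the lower limit of its risk is at least $1$. A test \emph{with $m$ measurements} sees only $Y(u_1),\dots,Y(u_m)$, all taken from the same noisy image. It is \emph{adaptive} if $u_i$ may depend on the earlier values.

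In this section $\eps=1$. A prior $\pi$ on signals has likelihood ratio and divergence
\[
W_\pi=\int e^{Y(f)-\|f\|^2/2}\,\pi(df),\qquad D(\pi)=\E_0[W_\pi\log W_\pi].
\]
Norms of $W_\pi$ are taken under $\Prob_0$. For independent $f^1,\dots,f^q$ with law $\pi$,
\begin{align}\label{eq:replica}
\E_0W_\pi^q=\E\exp\sum_{i<j}\ip{f^i}{f^j}.
\end{align}
We call a family of priors \emph{invisible} if $\|W_\pi-1\|_1\to0$. Every test is then asymptotically powerless against any class carrying these priors.

Kahane's inequality \cite{Kah} states that, for a centered Gaussian vector $X$, weights $p_i\ge0$ and a convex $F$ of polynomial growth, $\E F(\sum_ip_ie^{X_i-\E X_i^2/2})$ is nondecreasing in the entries of the covariance of $X$. With $F(x)=|x-1|$ this gives:
\begin{itemize}
\item[(K)] A finitely supported invisible prior stays invisible if each signal $f$ is replaced by some $\tilde f$ with $0\le\tilde f\le f$.
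\end{itemize}

A \emph{ribbon} over an interval $I$ is a set $R=\{(t,x):t\in I,\ g_1(t)<x<g_2(t)\}$, where $g_1\le g_2$ have Lipschitz derivatives. Its \emph{width} is $g_2-g_1$. It is \emph{closed} if $g_i=g_i'=0$ at both ends of $I$ for $i=1,2$. We identify $R$ with the signal $\chi_R$.

\begin{definition}\label{def:gamma}
Let $\cR_L(c,M)$ be the set of ribbons over $[0,L]$ with
\[
|g_i''|\le1,\qquad g_2-g_1\le M,\qquad |R|\ge cL,\qquad |g_1(0)|\le L^2,\qquad |g_1'(0)|\le L .
\]
Let $D_L(c,M)$ be the infimum of $D(\pi)$ over all priors on this set. The \emph{critical width} is
\[
\gamma=\sup\Big\{c>0:\ \liminf_{L\to\infty}D_L(c,M)/L=0\text{ for some }M\Big\}.
\]
\end{definition}

In terms of mutual information, $D(\pi)=\frac12\E|R|-I(R;Y)$. So $\gamma$ is the supremum of the mean widths at which ribbons can transmit half a nat per unit area.

Other parameters are handled by scaling. A contrast $a$, a bound $|g_i''|\le\kappa$ and a noise level $\eps$ all become $1$ if $t$ and $x$ are measured in the units
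\begin{align}\label{eq:units}
\tau=\big(\eps^2/(a^2\kappa)\big)^{1/3}\qquad\text{and}\qquad \kappa\tau^2=\kappa^{1/3}(\eps/a)^{4/3}.
\end{align}

Given a length $\ell$ and a height $h$, the \emph{tile} $(j,y,v)\in\Z^3$ is the part of the \emph{column} $j\ell\le t\le(j+1)\ell$ in which
\[
0\le x-yh-vh(t/\ell-j)\le h .
\]
The \emph{coordinates of the tile} are $t-j\ell$ and $x-yh-vh(t/\ell-j)$. They are defined on the whole column and preserve area. For $h=\ell^2$ the tiles are the supports of a shearlet system at one scale.

A \emph{$b$-chain} is a sequence of tiles in consecutive columns with $|v_{j+1}-v_j|\le b$ and $|y_{j+1}-y_j-v_j|\le b$. A function $g$ is \emph{followed} by the tiles for which $y_j$ and $v_j$ are the integers nearest to $g(j\ell)/h$ and $g'(j\ell)\ell/h$. If $|g''|\le\kappa h/\ell^2$ with $\kappa\ge1$, these tiles form a $(\kappa+1)$-chain.

Take $(\ell,h)=(L,L^2)$ and a ribbon with $|g_i''|\le1$ and width at most $M$. The tiles following $g_1$ form a $2$-chain, and a tile has $25$ possible successors. Call a column \emph{$c$-good} if the ribbon has area at least $cL$ in it. In the coordinates of the tile, that piece then belongs to $\cR_L(c,M)$. Counting area gives:
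\begin{itemize}
\item[(G)] Suppose that the ribbon has mean width at least $c'>c$ and covers $N$ whole columns. Put $\beta=(c'-c)/(4M)$. For large $N$, at least $3\beta N$ columns are $c$-good. If the columns are cut into runs of length $q=o(N)$, at least $\beta N/q$ runs contain at least $\beta q$ good columns.
\end{itemize}

\subsection{Detecting Ribbons Above the Critical Width}

Let $X(0)=X'(0)=0$, and let $X''$ take independent values, uniform in $[-1,1]$, on the intervals $[j,j+1)$.

\begin{lemma}\label{lem:walk}
For each $b>0$ there is $C_b$ such that, for every measurable function $y$, the time $O=|\{t\ge0:|X(t)-y(t)|\le b\}|$ satisfies $\E e^{\lambda O}\le(1-\lambda C_b)^{-1}$ for $0\le\lambda<1/C_b$.
\end{lemma}
\begin{proof}
Condition on $X|_{[0,j]}$ and let $t\ge j+1$. Then $X(t)$ has a log-concave density with variance at least a constant times $(t-j)^3$. This density is therefore bounded by $C(t-j)^{-3/2}$, which is integrable in $t$. Let $O_j\le1$ be the contribution of $[j,j+1)$ to $O$. It follows that $\E[\sum_{i\ge j}O_i\mid X|_{[0,j+1]}]\le C_b$. Since $O^n\le n!\sum_{i_1\le\dots\le i_n}O_{i_1}\cdots O_{i_n}$, successive conditioning gives $\E O^n\le n!\,C_b^n$.
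\end{proof}

\begin{lemma}\label{lem:finite}
We have $0<\gamma<10$.
\end{lemma}
\begin{proof}
Take $g_1=X$ and $g_2=X+c$ with $c\le\min\{1,1/(2C_1)\}$. Two independent such ribbons overlap in area at most $cO$. By \eqref{eq:replica} and Lemma \ref{lem:walk}, $D(\pi)\le\log\E_0W_\pi^2\le\log2$. Hence $\gamma>0$.

For the upper bound, round $g_1,g_2$ at integer times to the nearest integers and interpolate linearly. The error is at most $5/8$, and the rounded sequences have second differences in $\{-3,\dots,3\}$. So $\cR_L(c,M)$ has a net with $L^{O(1)}49^L$ elements and squared radius $\frac54L+O(1)$. Comparing $\Prob_R$ with the uniform mixture over this net gives $I(R;Y)\le(\log49+\frac58)L+O(\log L)$ for every prior. Hence $\gamma\le2\log49+\frac54<10$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $M\ge c>\gamma$ and $\delta>0$. There are $L$, $\zeta>0$, finitely many ribbons $R_i\in\cR_L(c,M)$, and a test of level $\delta$ that uses only the values $Y(R_i)$, with the following property. It rejects with probability at least $1-\delta$ whenever $f\ge\chi_R-\zeta$ on $\bigcup_iR_i$ for some $R\in\cR_L(c,M)$.
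\end{lemma}
\begin{proof}
There is $\mu>0$ with $D_L(c,M)\ge4\mu L$ for all large $L$. Let $(R_i)$ be a finite $1$-net of $\cR_L(c,M)$ in $L^2$, and let $\pi$ minimize $D$ among the priors on this net. Differentiating $D$ in the direction of a point mass shows that $\E_{R_i}\log W_\pi\ge D(\pi)\ge4\mu L$ for every $i$. The function $\log W_\pi$ is $\sqrt{ML}$-Lipschitz in the noise, so its variance is at most $ML$.

Reject if $\log W_\pi\ge\mu L$. The level is at most $e^{-\mu L}$. Let $\zeta=\mu/M$, let $f$ be as in the statement, and choose $i$ with $\|R-R_i\|\le1$. Then $\ip f{R_j}\ge\ip{R_i}{R_j}-\sqrt{ML}-\mu L$ for all $j$. So for each realization of the noise, replacing the signal $R_i$ by $f$ lowers $\log W_\pi$ by at most $\sqrt{ML}+\mu L$. Chebyshev's inequality finishes the proof for large $L$.
\end{proof}

\subsection{Hiding Ribbons Below the Critical Width}

Below $\gamma$ the definition only provides a divergence of size $o(L)$, along a subsequence. We improve this in two steps.

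\begin{lemma}\label{lem:moment}
Let $0<c<\gamma$ and $p=20/19$. There are $M$ and $K$ such that, for every $L\ge1$, some finitely supported prior on $\cR_L(c,M)$ satisfies $\|W_\pi\|_p\le K$.
\end{lemma}
\begin{proof}
Choose $c_2>c$ and $M$ with $\liminf_L D_L(c_2,M)/L=0$. Put $c_1=(c+c_2)/2$, $\beta=(c_1-c)/(4M)$ and $K=2e^{1/\beta}$. Suppose that the claim fails for some $L$.

By the Hahn--Banach theorem there is a function $\phi$ of the data in the column $0\le t\le L$ with $\|\phi\|_{20}=1$ and $\E_R\phi\ge K$ for all $R\in\cR_L(c,M)$. The likelihood ratios of these ribbons are bounded in $L^2$. Replacing $\phi$ by $\min\{A,\max\{1,|\phi|\}\}$ with $A$ large, we obtain
\[
1\le\phi\le A,\qquad \E_0\phi^{20}\le2,\qquad \E_R\phi\ge e^{1/\beta}.
\]

\emph{Step 1: a test for $\cR_{NL}(c_1,M)$.} Let $q=\lceil\log N\rceil$. Evaluate $\phi$ in the coordinates of each of the $O(N^4)$ tiles that can follow such a ribbon. Reject if the product of these values along some $2$-chain of length $q$ is at least $\sqrt N$. Distinct columns are independent, so by Markov's inequality the level is $O(N^4\,25^q\,2^qN^{-10})=o(1)$.

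Under $\Prob_R$, consider a run of $q$ columns of which at least $\beta q$ are $c$-good. Let $\Phi_1\le\dots\le\Phi_q$ be the partial products along the tiles following $R$. Then $\Phi_j/\E_R\Phi_j$ is a martingale, $\E_R\Phi_j\ge1$, and $\E_R\Phi_q\ge N$. Stopping when $\Phi_j$ first reaches $\sqrt N$ gives
\[
1\le A\sqrt N\;\Prob_R(\Phi_q\ge\sqrt N)+N^{-1/2}.
\]
By (G) there are at least $\beta N/q$ such runs, and they are independent. So the test rejects with probability tending to $1$, uniformly in $R$.

\emph{Step 2: linear growth of the divergence.} Given $\delta>0$, Step 1 provides a length $L_1$ and a test $T\in\{0,1\}$ for $\cR_{L_1}(c_1,M)$ with both errors at most $\delta$. Let $L'$ be large and $N=\lfloor L'/L_1\rfloor$. Let $\Psi$ be the average of $\prod_j\frac12(1+T_j/\delta)$ over the $O(N^325^N)$ chains of length $N$ that can follow a ribbon in $\cR_{L'}(c_2,M)$. Here $T_j$ is $T$ evaluated in the coordinates of the $j$-th tile. Then $\E_0\Psi\le1$, so $D(\pi)\ge\int\E_R\log\Psi\,\pi(dR)$ for every prior. Keeping only the chain that follows $R$ and using (G), we find
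\[
\E_R\log\Psi\ge N\big(3\beta(1-\delta)\log(1/\delta)-\log50\big)-O(\log N).
\]
For small $\delta$ this contradicts the choice of $c_2$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\pi_L$ be finitely supported priors on nonnegative signals. Suppose that $\|W_{\pi_L}\|_p$ is bounded for some $p\in(1,2]$ and that $\E\ip{f^1}{f^2}\to0$. Then for each $\lambda\in(0,1)$ the law of $\lambda f$ is invisible.
\end{lemma}
\begin{proof}
The likelihood ratio of $e^{-s}f$ is $T_sW_{\pi_L}$, where $T_s$ is the Ornstein--Uhlenbeck semigroup. We use two facts, both independent of the dimension. By \cite{Nel}, $\|T_sW\|_2\le\|W\|_p$ if $e^{-2s}\le p-1$. By \cite[Chapter III, Theorem 1]{St}, $T_s$ extends to a bounded holomorphic family of operators on $L^p$ in a sector around the positive axis.

The first fact and \eqref{eq:replica} show that $\E e^{(p-1)\ip{f^1}{f^2}}$ is bounded. Since $0\le\ip{f^1}{f^2}\to0$ in probability, $\|T_sW_{\pi_L}-1\|_2\to0$ whenever $e^{-2s}<p-1$. Now let $|\phi_L|\le1$ be arbitrary. The functions $s\mapsto\E_0[\phi_L(T_sW_{\pi_L}-1)]$ are holomorphic and uniformly bounded in the sector, and they tend to $0$ for large real $s$. By Vitali's theorem they tend to $0$ for every $s>0$.
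\end{proof}

\begin{lemma}\label{lem:closed}
For every $c<\gamma$ there are finitely supported priors on closed ribbons over $[0,L]$, with $|g_i''|\le1$ and area at least $cL$, that are invisible as $L\to\infty$.
\end{lemma}
\begin{proof}
Fix $c<c'<\gamma$, a small $\delta$, and $\zeta=\delta^3$. Start with the prior on $\cR_L(c',M)$ from Lemma \ref{lem:moment}, and write $G_i(t)=L^{-2}g_i(Lt)$.

The possible $G_1$ lie in a fixed compact subset of $C^1[0,1]$, which is covered by $N(\zeta)$ sets of diameter $\zeta$. Condition the prior on the most probable of these sets. This multiplies $\|W_\pi\|_p$ by at most $N(\zeta)$. Let $G$ be one of the remaining $G_1$. After a shear and a translation, which preserve white noise, we have $G(0)=G'(0)=0$.

Next, shift the ribbon vertically by an independent uniform element of $M\Z\cap[0,\zeta L^2]$. By convexity $\|W_\pi\|_p$ does not increase, and now $\E|R^1\cap R^2|\le M^2/(\zeta L)$. By Lemma \ref{lem:noise} the signal $(1-\delta)\chi_R$ is invisible. Moreover $\|G_1-G\|_{C^1}\le2\zeta$, and $\|G_2-G_1\|_{C^1}\to0$ because the width is bounded and $|G_i''|\le1$.

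Choose cutoffs $\chi_0,\chi_1$ with values in $[0,1]$ and $C^2$ norms $O(\delta^{-2})$. Let $\chi_0$ vanish near $0$ and $1$ and equal $1$ on $[\delta,1-\delta]$. Let $\chi_1$ be supported in $[\delta,1-\delta]$ and equal $1$ on $[2\delta,1-2\delta]$. Put
\[
\tilde G_i=G+\chi_0(G_1-G)+\chi_1(G_i-G_1).
\]
The new ribbon is contained in the old one, so (K) applies. Its mean width is at least $c'-4\delta M$, and both boundaries equal $G$ near the ends. Up to an error $O(\delta)$, the function $\tilde G_i''$ is a convex combination of $G''$, $G_1''$ and $G_2''$.

It remains to return to the axis. Let $(s_0,\dots,s_3)=(1,-1,-1,1)$, and define $\bar G$ on $[0,4]$ by $\bar G(0)=\bar G'(0)=0$ and $\bar G''(j+t)=s_jG''(t)$ for $0\le t<1$. Since $\sum s_j=\sum js_j=0$, we have $\bar G(4)=\bar G'(4)=0$. On $[j,j+1]$ the function $\bar G$ is a translate of $s_jG$ plus an affine function. Place an independent, correspondingly reflected and sheared copy of the ribbon in each of the four columns.

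This gives a closed ribbon over $[0,4L]$ with $|g_i''|\le1+O(\delta)$. It is invisible at contrast $1-\delta$, since total variation distances add over independent columns. Passing to the units \eqref{eq:units} changes its mean width by a factor $1+O(\delta)$. For small $\delta$ this proves the claim.
\end{proof}

\section{Detection of Cartoon-Like Images}
\subsection{General Framework}\label{sec:frame}

From now on $k=\lceil\log(1/\eps)\rceil$ and $\eps$ is small. The letters $c,C$ denote positive constants that may depend on $\nu$ and $\Lambda$. All estimates are uniform in $f\in\cE$. The two \emph{phases} are $B$ and its complement, on which $f$ equals $F_1=f_0+f_1$ and $F_0=f_0$, respectively. The coordinates $(t,x)$ are the Cartesian coordinates in either order.

\begin{lemma}\label{lem:charts}
There are constants $r_0$ and $K$ such that $\Gamma$ splits into at most $K$ arcs, each of length at least $r_0$, with the following property. Each arc is a graph $x=g(t)$, $t\in I$, which continues within $\Gamma$ over the $r_0$-neighborhood $I^+$ of $I$. The part of $\Gamma$ in $\{t\in I^+,\ |x-g(t)|\le r_0\}$ is covered by at most $K$ disjoint subarcs of $\Gamma$. These are graphs of functions $g_i$ on $I^+$, one of which is $g$, and they satisfy
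\[
|g_i'|\le2,\qquad |g_i''|\le\nu(1+g_i'^2)^{3/2}\le12\nu,\qquad |g_i'-g'|^2\le C|g_i-g| .
\]
\end{lemma}
\begin{proof}
We first show that the tangent lines at $z,z'\in\Gamma$ make an angle of at most $C|z-z'|^{1/2}$. We may assume that $z'$ is close to $z$. Write an arc of fixed length through $z$ as the graph of a function $g$ over its tangent. Let $(t(s),x(s))$ be the unit speed arc through $z'$, with $|s|\le c$. The function $\Delta(s)=x(s)-g(t(s))$ has a bounded second derivative. Since $\Gamma$ is simple, $\Delta$ vanishes identically or nowhere. Taylor's formula now gives $\Delta'(0)^2\le C|\Delta(0)|$, and the claim follows.

Cut $\Gamma$ into arcs with lengths in $[r_0,2r_0]$. For each arc choose the order of coordinates so that the slope at one of its points is at most $1$ in modulus. If $r_0$ is small, $\Gamma$ has slope at most $3/2$ in modulus at all points within distance $20r_0$. The arc through each such point continues as a graph over $I^+$ with $|g_i'|\le2$. Two of these graphs coincide or are disjoint, and each has length at least $2r_0$. So there are at most $\Lambda/(2r_0)$ of them.
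\end{proof}

For $r=4^{-i}$, let $\Pi_r$ be the orthogonal projection onto the functions that are affine on each \emph{cell} of the grid of mesh $r$ in $[0,1]^2$. Taylor's formula on the cells that miss $\Gamma$ gives
\begin{align}\label{eq:far}
\int_{\{\dist(\cdot,\Gamma)\ge2r\}}f^2\le\|\Pi_rf\|^2+Cr^4 .
\end{align}

Let $\ell\in[\eps,\eps^{1/8}]$ be dyadic, and use tiles with $h=\ell^2$. The \emph{stack} of the tile $(j,y,v)$ is the union $S$ of the tiles $(j,y+i,v)$ with $|i|\le n$, where $n$ is a constant chosen below. Let $\Pi_S$ project onto the functions that are affine on each tile of $S$ and vanish outside $S$.

For each arc in Lemma \ref{lem:charts}, take the tiles that follow $g$ in the columns meeting the $\ell$-neighborhood of $I$. Continue them until their number is a multiple of $k$. They form a $(12\nu+1)$-chain. We call their stacks the \emph{stacks along $\Gamma$}. There are $O(1/\ell)$ of them, and we put
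\[
E(\ell)=\sum_{S\text{ along }\Gamma}\|\Pi_Sf\|^2 .
\]

\begin{lemma}\label{lem:stack}
There are constants $n_0,n,C_*$ such that the following hold.
\begin{itemize}
\item[(a)] Each disc of radius $4n_0\ell^2$ centered on an arc is covered by the stacks of that arc, and
\[
\int_{\{n_0\ell^2\le\dist(\cdot,\Gamma)\le4n_0\ell^2\}}f^2\le E(\ell)+C\ell^6 .
\]
\item[(b)] Each stack $S$ along $\Gamma$ satisfies $\int_Sf^2\le C(\ell^{3/2}\|\Pi_Sf\|+\ell^5)$.
\item[(c)] If in addition $a=\max_S|f_1|\ge C_*\ell$, then $a\min\{|S\cap B|,|S\setminus B|\}\le C(\ell^{3/2}\|\Pi_Sf\|+\ell^7)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $n=13n_0$. In the coordinates of the central tile we have $|g|\le C\ell^2$, and a point of the disc has vertical distance at most $12n_0\ell^2$ from the graph of $g$. This gives the covering for large $n_0$.

If a graph $g_i$ meets $S$, Lemma \ref{lem:charts} shows that its slope differs from that of the tiles by at most $C\sqrt n\,\ell$, with $C$ independent of $n$. In tile coordinates it therefore oscillates by at most $C\sqrt n\,\ell^2$. For large $n_0$ this has two consequences. First, a tile of $S$ containing a point at distance at least $n_0\ell^2$ from $\Gamma$ misses $\Gamma$. On such a tile $f$ is within $C\ell^2$ of an affine function, which proves (a). Second, at most $CK\sqrt n$ tiles of $S$ meet $\Gamma$, so two adjacent tiles miss $\Gamma$.

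Let $F\in\{F_0,F_1\}$ agree with $f$ on these two tiles. Then $f=F\pm f_1\chi_A$ on $S$, where $A$ is the part of $S$ in the other phase. Let $b\le2$ be the largest modulus of an average of $f$ over a tile of $S$, so that $b\le\ell^{-3/2}\|\Pi_Sf\|$. The tile averages of $F$ have second differences $O(\ell^4)$, and two adjacent ones are bounded by $b$. Hence all of them are $O(b+\ell^4)$, and
\[
\Big|\int_Af_1\Big|\le C\ell^3(b+\ell^4),\qquad \sup_S|F|\le C(b+\ell).
\]
If $a\ge C_*\ell$ with $C_*$ large, then $f_1$ has one sign and $|f_1|\ge a/2$ on $S$. This gives $a|A|\le C\ell^3(b+\ell^4)$, and hence (c). If $a<C_*\ell$, then $a^2|A|\le C\ell^5$. In both cases $\int_Sf^2\le2\int_SF^2+2a^2|A|\le C\ell^3(b+\ell^2)$, which is (b).
\end{proof}

For the lower bounds we measure $x$ from the middle line of the unit square. Fix a smooth function $\varphi\ge0$, not identically zero, supported in $[0.4,0.6]$. Choose it so small that $\varphi(t)$ times a fixed cutoff in $x$, equal to $1$ for $|x|\le0.2$, is an admissible $f_1$.

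\begin{lemma}\label{lem:dumbbell}
Let $R$ be a closed ribbon over $[0.3,0.7]$ with $|g_i''|\le\nu$ and $|g_i'|\le1/10$. Let $0<b\le1$, and let $f_0$ be admissible. Then $f_0+b\varphi(t)\chi_R$ is an $L^2$ limit of images in $\cE$ along which
\[
\Theta\to\frac\gamma2\nu^{1/3}\sum_{i=1,2}\int(b\varphi)^{2/3}(1+g_i'^2)^{1/2}\,dt .
\]
\end{lemma}
\begin{proof}
Extend $g_1,g_2$ by zero, mollify both with the same narrow kernel, and move them slightly apart. Join their ends by two bulbs of radius about $1/20$ in the regions $t\le1/4$ and $t\ge3/4$, where $f_1=0$. This is possible with curvature and length below $100$.
\end{proof}

An error $\eps^2$ in $L^2$ changes the law of $Y$ by $o(1)$ in total variation. We may therefore use the signals of Lemma \ref{lem:dumbbell} in lower bounds. This also covers $f_0+\varphi\chi_R$ for every ribbon over $[0,1]$ with $\|g_i\|_{C^2}$ below a small absolute constant: multiply the $g_i$ by a cutoff that equals $1$ on $[0.4,0.6]$.

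\subsection{The Sharp Threshold}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $\Theta$ be given by \eqref{eq:Theta}, and let $\eps\to0$.
\begin{itemize}
\item[(i)] For each $\eta>0$ there is a nonadaptive test with $O(\eps^{-2}k^9)$ measurements that is asymptotically powerful against
\[
\{f\in\cE:\ \|f\|^2\ge(\Theta(f)+\eta)\eps^{4/3}\}.
\]
\item[(ii)] There is $\vartheta_0>0$ such that, for all $0<\vartheta\le\vartheta_0$ and $0<\eta<1$, every test is asymptotically powerless against
\[
\{f\in\cE:\ \Theta(f)\le\vartheta,\ \|f\|^2\ge(1-\eta)\vartheta\eps^{4/3}\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (ii)]
Let $\vartheta_0=\gamma\nu^{1/3}\int\varphi^{2/3}$, and choose $b$ with $\gamma\nu^{1/3}\int(b\varphi)^{2/3}=(1-\eta/2)\vartheta$. Fix $\gamma'<\gamma$. Divide $[0.4,0.6]$ into finitely many short intervals $I_j$, and let $a_j$ and $\underline a_j$ be the maximum and minimum of $b\varphi$ on $I_j$.

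On each $I_j$ with $a_j>0$, place an independent ribbon from Lemma \ref{lem:closed} with mean width at least $\gamma'$, in the units \eqref{eq:units} for $a=a_j$ and $\kappa=\nu$. Elsewhere let $g_1=g_2=0$. The pieces join to a closed ribbon $R$ with $|g_i''|\le\nu$ and $|g_i'|\le\nu\max_j|I_j|$. By (K) and independence, the signal $b\varphi\chi_R$ is invisible. Moreover
\[
\|b\varphi\chi_R\|^2\ge\gamma'\nu^{1/3}\eps^{4/3}\sum_j|I_j|\,\underline a_j^2a_j^{-4/3}.
\]
As the partition is refined, the sum tends to $\int(b\varphi)^{2/3}$ and the slopes tend to $0$. So for a fine partition and $\gamma'$ close to $\gamma$, the images given by Lemma \ref{lem:dumbbell} lie in the stated class.
\end{proof}

\begin{proof}[Proof of (i)]
The test rejects if one of three subtests does. Two of them \emph{search} the tiles of a given size. This means that we draw $\lceil\eps^{-2}k^4\rceil$ tiles uniformly from the $O(\ell^{-4})$ tiles that meet $[-1,2]^2$ and have slope at most $3$ in modulus. We then examine all chains of length $k$ that start at a drawn tile. Only $O(k^4)$ tiles can be reached from each start, and an additive score is maximized over these chains by dynamic programming.

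Suppose that a fraction at least $c\eps^2k^{-3}$ of the tiles start a chain with some property that depends only on $f$. Then such a chain is examined with probability tending to $1$, and it is selected independently of the noise. We perform $O(k)$ searches with $O(1)$ measurements per tile, which gives the bound $O(\eps^{-2}k^9)$.

\emph{Step 1: cells.} Take $r\asymp\eps^{1/2}$, so that $\Pi_r$ has rank $N\asymp\eps^{-1}$. Reject if $\|\Pi_rY\|^2>N\eps^2+\frac12\eps^{7/5}$. Under the null hypothesis the standard deviation of this statistic is $O(\eps^{3/2})$. So the level tends to $0$, and all $f$ with $\|\Pi_rf\|^2\ge\eps^{7/5}$ are detected. From now on assume $\|\Pi_rf\|^2<\eps^{7/5}$.

\emph{Step 2: stacks.} For each dyadic $\ell\in[\eps^{2/3},\eps^{1/8}]$ and both orders of coordinates, search for a $(12\nu+1)$-chain with $\sum_S\|\Pi_SY\|^2>C_2k\eps^2$. Under the null hypothesis this sum is $\eps^2$ times a chi-square variable with $O(k)$ degrees of freedom. There are $e^{O(k)}$ chains in total, so the level tends to $0$ if $C_2$ is large.

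Cut the stacks along $\Gamma$ into chains of length $k$. Call a chain \emph{heavy} if $\sum_S\|\Pi_Sf\|^2\ge9C_2k\eps^2$. An examined heavy chain causes rejection with probability tending to $1$. Suppose that at some scale there are more than $\eps^{4/3}\ell^{-3}k^{-3}$ heavy chains. Their starting tiles then form a fraction at least $c\eps^{4/3}\ell k^{-3}\ge c\eps^2k^{-3}$, so $f$ is detected.

Assume that this happens at no scale. Each chain contributes at most $Ck\ell^3$ to $E(\ell)$, so
\[
E(\ell)\le C\eps^2/\ell+C\eps^{4/3}k^{-2}.
\]
Sum Lemma \ref{lem:stack}(a) over the scales with $n_0\ell^2\le2r$ and use \eqref{eq:far}. For each fixed large $M$ we get
\begin{align}\label{eq:outer}
\int_{\{\dist(\cdot,\Gamma)>M\eps^{4/3}\}}f^2\le\big(CM^{-1/2}+o(1)\big)\eps^{4/3}.
\end{align}
Fix $M$ so that $CM^{-1/2}\le\eta/4$.

\emph{Step 3: the remaining images contain a supercritical ribbon.} By \eqref{eq:outer}, $\|f\|\to0$. If $|F_0|$ and $|F_1|$ both exceed $\zeta$ at some point, then $\|f\|^2\ge c\zeta^4$. Hence $\min\{|F_0|,|F_1|\}=o(1)$ uniformly.

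At $z\in\Gamma$, call the side on which $|f|$ has the larger limit \emph{bright}. Within distance $o(1)$ of $z$ we have $|f|=|f_1(z)|+o(1)$ in the bright phase and $|f|=o(1)$ in the other. Let $\varrho(z)\eps^{4/3}$ be the largest radius, at most $M\eps^{4/3}$, of an open disc that misses $\Gamma$ and touches it at $z$ from the bright side.

Every point lies on the normal at its nearest point of $\Gamma$, and is the center of a disc that touches $\Gamma$ there and misses $\Gamma$. Normal coordinates have Jacobian $1+o(1)$. So the part of $\|f\|^2$ not covered by \eqref{eq:outer} is at most $\eps^{4/3}(\int_\Gamma f_1^2\varrho\,ds+o(1))$. If $f$ belongs to the alternative, this yields
\[
\int_\Gamma\Big(f_1^2\varrho-\frac\gamma2\nu^{1/3}|f_1|^{2/3}\Big)ds\ge\frac\eta2 .
\]

Subdivide the arcs of Lemma \ref{lem:charts} into pieces with lengths in $[\delta,2\delta]$, where $\delta$ is small depending on $\eta$. On one piece, the graph of $g$ over an interval $I$, the integrand has mean at least $\eta/(2\Lambda)$. Since $\varrho\le M$, there is $a_0=a_0(\eta)>0$ such that $\max|f_1|\ge2a_0$ on this piece. Thus there are $a,s\in\delta\Z$ with $a\ge a_0$ such that $a\le|f_1|\le a+C\delta$ and $|g'-s|\le C\delta$ on it. For small $\delta$,
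\begin{align}\label{eq:mean}
\frac1{|I|}\int_I\varrho\,dt\ge\frac\gamma2\nu^{1/3}a^{-4/3}+\frac\eta{4\Lambda}.
\end{align}
By continuity, the bright side and the sign of $f$ on it are constant along the piece. By symmetry assume that the bright side is above and that $f$ is positive there.

Let $g_+$ be the lowest graph of Lemma \ref{lem:charts} above $g$. Put $d=g_+-g$, with $d=\infty$ if there is no such graph. Write $q(t)=(1+g'(t)^2)^{1/2}$ and $\rho=\varrho\eps^{4/3}$. The point of the disc opposite to $(t,g(t))$ does not lie above $g_+$, so
\[
g_+\big(t-2\rho g'(t)/q\big)\ge g(t)+2\rho/q .
\]
Where $d=O(\eps^{4/3})$ we have $g_+'=g'+o(1)$. Therefore, in all cases,
\begin{align}\label{eq:gap}
d(t)\ge(2q(t)-o(1))\,\varrho\,\eps^{4/3}.
\end{align}

We now truncate the width. Choose a $C^2$ function $\sigma$ with $\sigma(y)=y$ for $y\le5M$, with $0\le\sigma'\le1$ and $|y\sigma''(y)|\le\delta$, that is constant for large $y$. It exists because $\int^\infty dy/y=\infty$. Put $\tilde g=g+\eps^{4/3}\sigma(d\eps^{-4/3})$. The ribbon $R$ between $g$ and $\tilde g$ lies in the bright phase, and
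\[
\tilde g''=(1-\sigma')g''+\sigma'g_+''+\eps^{-4/3}\sigma''d'^2 .
\]
The last term is $O(\delta)$ because $d'^2\le Cd$. So $|g''|$ and $|\tilde g''|$ are at most $\kappa=\nu(1+s^2)^{3/2}+C\delta$.

Pass to the units \eqref{eq:units} for these $a$ and $\kappa$. Since $\kappa^{1/3}=\nu^{1/3}q+O(\delta)$, the factor $q$ in \eqref{eq:gap} cancels. By \eqref{eq:mean}, for small $\delta$ the ribbon $R$ has mean width at least $\gamma+2\eta_1$ and width at most $M_1$, where $\eta_1,M_1>0$ depend only on $\eta,\nu,\Lambda$. Its length in these units is at least $c\delta\eps^{-2/3}$. Within Euclidean distance $o(1)$ of $R$ we have $f/a\ge\chi_R-o(1)$.

\emph{Step 4: chains of local tests.} Let $\beta=\eta_1/(4M_1)$. Take the test of Lemma \ref{lem:local} for the class $\cR_L(\gamma+\eta_1,M_1)$, with error $\delta_1\le1/4$. Consider each of the finitely many choices of $a$, $s$, the sign and the order of coordinates. In the units \eqref{eq:units}, apply the local test to $\pm Y/a$ in the coordinates of the tiles of size $(L,L^2)$. Search for a $2$-chain of length $k$ on which at least $\beta k/2$ local tests reject.

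Under the null hypothesis a given chain does so with probability at most $2^k\delta_1^{\beta k/2}$. There are $e^{O(k)}$ chains, with a constant in the exponent that does not depend on $L$. So the level tends to $0$ if $\delta_1$ is small.

For the ribbon of Step 3, (G) provides at least a constant times $\eps^{-2/3}/k$ chains with at least $\beta k$ good columns each. Their starting tiles form a fraction at least a constant times $\eps^2/k$, so one of these chains is examined. In its good columns the local tests reject independently, each with probability at least $3/4$. Hence $f$ is detected.
\end{proof}

\subsection{The Price of Subsampling}\label{sec:budget}

The upper bound rests on the fact that a thin edge structure stays visible in tiles much thicker than itself.

\begin{lemma}\label{lem:structure}
There is $c_1>0$ with the following property. Let $\eps^{4/3}\le w\le\eps^{6/7}$. Let $H$ and $r$ be powers of $4$ with $w\le H\le c_1w^{1/3}$ and $c_1\sqrt w/4\le r\le c_1\sqrt w$. If $f\in\cE$ and $\|f\|^2\ge w$, then either $\|\Pi_rf\|^2\ge w/4$, or some dyadic $\ell\in[\eps,\eps^{1/8}]$ satisfies
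\begin{align}\label{eq:structure}
\ell E(\ell)\ge ck^{-2}w^2H^{-1/2}\qquad\text{and}\qquad \ell^4E(\ell)\ge ck^{-2}w^2H .
\end{align}
\end{lemma}
\begin{proof}
Put $\ell_H=\sqrt H$, and assume $\|\Pi_rf\|^2<w/4$. By the Cauchy--Schwarz inequality, $\sum_S\ell^{3/2}\|\Pi_Sf\|\le C\ell E(\ell)^{1/2}$ at every scale.

\emph{Case $H\le r$.} Combine \eqref{eq:far}, Lemma \ref{lem:stack}(a) at the scales $\ell_H\le\ell\le C\sqrt r$, and Lemma \ref{lem:stack}(b) at the scale $\ell_H$. This gives
\[
w\le w/4+Cr^2+\sum_{\ell_H\le\ell\le C\sqrt r}E(\ell)+C\ell_HE(\ell_H)^{1/2}.
\]
For small $c_1$, either $E(\ell_H)\ge cw^2/H$, or $E(\ell)\ge cw/k$ for some $\ell\ge\ell_H$. Since $H\ge w$, each alternative implies \eqref{eq:structure}.

\emph{Case $H>r$.} For a cell $Q$ put $a_Q=\max_Q|f_1|$ and $A_Q=\min\{|Q\cap B|,|Q\setminus B|\}$. Approximating $f$ on $Q$ by the smooth function of the larger phase gives
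\[
\|f\|^2\le\|\Pi_rf\|^2+Cr^4+2\sum_Qa_Q^2A_Q .
\]
Only $O(1/r)$ cells meet $\Gamma$. Those with $a_Q<C_*\sqrt r$ therefore contribute $O(r^2)$. Assign to each other cell that meets $\Gamma$ the largest dyadic $\ell\in[\sqrt r,\ell_H]$ with $C_*\ell\le a_Q$.

Such a cell lies in one column, and hence in one stack $S$ along $\Gamma$ at its scale. The sum of $A_Q$ over the cells in $S$ is at most the area of either phase in $S$. By Lemma \ref{lem:stack}(c), the cells with scale $\ell$ contribute at most $Ca(\ell)(\ell E(\ell)^{1/2}+\ell^6)$. Here $a(\ell_H)=1$, and $a(\ell)=2C_*\ell$ for $\ell<\ell_H$. The error terms add up to $O(r^2+H^3)$, which is less than $w/4$ for small $c_1$. So either $E(\ell_H)\ge cw^2/H$, or $E(\ell)\ge cw^2k^{-2}\ell^{-4}$ for some $\ell<\ell_H$. Again \eqref{eq:structure} follows.
\end{proof}

The lower bound uses a form of Plancherel's formula for the Radon transform.

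\begin{lemma}\label{lem:radon}
Let $\omega\in L^2(\R^2)$ vanish for $t$ outside an interval $I$. Suppose that each $\omega(t,\cdot)$ has integral $0$, has $L^1$ norm at most $d$, and is supported in some interval of length $h$. Put $\omega_{\alpha,\beta}(t,x)=\omega(t,x-\alpha-\beta t)$. Then
\[
\iint_{\R^2}\ip{\omega_{\alpha,\beta}}u^2\,d\alpha\,d\beta\le2\pi d^2h\,\|u\|_{L^2(I\times\R)}^2 .
\]
\end{lemma}
\begin{proof}
Let a hat denote the Fourier transform in $x$. Plancherel's theorem in $\alpha$, and then in $\beta\xi$, shows that the left side equals $\iint|\xi|^{-1}|\hat\omega(t,\xi)|^2|\hat u(t,\xi)|^2\,dt\,d\xi$. The assumptions give $|\hat\omega(t,\xi)|\le d\min\{1,h|\xi|\}$, so $|\xi|^{-1}|\hat\omega|^2\le d^2h$.
\end{proof}

\begin{theorem}\label{thm:budget}
There are constants $C_0$ and $C$ with the following property. Let $C_0\eps^{4/3}\le w\le\eps^{6/7}$, put
\[
m_*=\max\{(\eps/w)^6,\ \eps^2w^{-7/3}\},
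\]
and consider the alternative $\{f\in\cE:\|f\|^2\ge w\}$ as $\eps\to0$.
\begin{itemize}
\item[(i)] Some nonadaptive test with at most $m_*k^C$ measurements is asymptotically powerful.
\item[(ii)] Every test with at most $m_*k^{-10}$ measurements, adaptive or not, is asymptotically powerless.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Note that $m_*\ge1$. The functional $\Theta$ is bounded on $\cE$, so Theorem \ref{thm:sharp}(i) covers $w\le\eps^{4/3}k^6$ if $C_0$ is large. For larger $w$, apply Lemma \ref{lem:structure} with the largest power of $4$ satisfying
\[
H\le\min\{c_1w^{1/3},\ (w/\eps)^4k^{-16}\}.
\]
Then $H\ge w$. We use one subtest for each conclusion of the lemma.

The projection $\Pi_r$ has rank $N\asymp1/w$. Choose a uniformly random subspace of its range, of dimension $m_1=\min\{N,\lceil k^4(1+(\eps/w)^4)\rceil\}$, with projection $\Pi$. Reject if $\|\Pi Y\|^2>\eps^2(m_1+k\sqrt{m_1})$. The level tends to $0$. If $\|\Pi_rf\|^2\ge w/4$, then with probability tending to $1$,
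\[
\|\Pi f\|^2\ge\frac{m_1w}{8N}\ge cm_1w^2\ge ck^2\eps^2\sqrt{m_1}.
\]
So $f$ is detected.

For the second subtest, let the \emph{atoms} at scale $\ell$ consist of an orthonormal basis of the three-dimensional space of affine functions on each of the $O(\ell^{-4})$ tiles. For each scale and each $J\in\{1,2,4,\dots\}$ with $J\le\eps^{-2}$, repeat the following $\lceil m_*k^{22}\rceil$ times. Draw $J$ atoms independently and uniformly, add them with independent random signs to form $u$, and reject if $|Y(u)|>k^{3/4}\eps\|u\|$. The number of measurements is polynomial in $1/\eps$, so the level tends to $0$.

If \eqref{eq:structure} holds, then $\ell E(\ell)\ge c\eps^2k^6$ and $\ell^4E(\ell)\ge c\eps^2k^{-18}/m_*$. The sum $E(\ell)$ has $O(1/\ell)$ terms, and each atom occurs in it at most $K$ times. The terms below $c\ell E(\ell)$ carry at most half of the sum. Sort the others into $O(k)$ dyadic classes. We find $\theta\ge c\eps k^3$ such that the fraction $p$ of atoms whose coefficient has modulus at least $\theta$ satisfies
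\[
p\theta^2\ge c\ell^4E(\ell)/k\ge c\eps^2k^{-19}/m_* .
\]

Take $J\asymp\theta^2/(\eps k)^2$. One of these atoms is drawn with probability at least $c\min\{1,pJ\}\ge ck^{-21}/m_*$. Condition on the drawn atoms. Then $|\ip fu|\ge\theta$ with probability at least $1/2$, while $\|u\|^2>4J$ with probability at most $1/4$. So with probability tending to $1$, some repetition has $|\ip fu|>ck\eps\|u\|$. Hence $f$ is detected.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume that there are $m\ge1$ measurements and, by Gram--Schmidt, that $u_1,\dots,u_m$ are orthonormal. Let $\Prob^m_f$ be the law of everything the test sees. The chain rule gives
\begin{align}\label{eq:KL}
\mathrm{KL}(\Prob^m_{\bar f}\,\|\,\Prob^m_f)=\frac1{2\eps^2}\,\E_{\bar f}\sum_{i\le m}\ip{f-\bar f}{u_i}^2 .
\end{align}
Put $d=2w/\int\varphi^2$. Let $(\alpha,\beta)$ be uniform in $[0,c_0]^2$, where $c_0$ is a small absolute constant.

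\emph{Case $m\le\eps^2w^{-7/3}k^{-10}$.} Here the smooth part of the image cancels the low frequencies of a straight ribbon. Let $\psi_h$ be a smooth bump of integral $1$ at scale $h=Cd^{1/3}$, and put
\[
f(t,x)=\varphi(t)\,\big(\chi_{[0,d]}-\chi_{[0,d]}*\psi_h\big)(x-\alpha-\beta t).
\]
The second term has $C^2$ norm $O(d/h^3)$, so it is an admissible $f_0$. Also $\|f\|^2=(2+o(1))w$. Use \eqref{eq:KL} with $\bar f=0$, under which the $u_i$ are independent of $(\alpha,\beta)$. By Lemma \ref{lem:radon} the mean divergence is at most $Cmd^2h/\eps^2=O(k^{-10})$. Pinsker's inequality gives the claim.

\emph{Case $m\le(\eps/w)^6k^{-10}$.} Here the low frequencies are hidden by a random path. Put $\ell=d^2k^3/\eps^2$. Since $m\ge1$ we have $\ell\to0$, and since $w\ge C_0\eps^{4/3}$ we have $d\le\ell^2$. Let $\psi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_j\psi(\cdot-j)=1$. Let $\xi_j$ be independent and uniform in $[0,1]$. With $X$ as in Lemma \ref{lem:walk}, define
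\[
g(t)=\alpha+\beta t+c_0\ell^2X(t/\ell),\qquad e(t)=c_0\ell^2\sum_j\xi_j\psi(t/\ell-j),
\]
\[
f(t,x)=\varphi(t)\,\chi_{[0,d]}\big(x-g(t)-e(t)\big),\qquad \bar f=\E[f\mid g].
\]
Then $\|f\|^2=2w$ and $\|g+e\|_{C^2}=O(c_0)$, so Lemma \ref{lem:dumbbell} applies.

The density of $e(t)$ is $O(\ell^{-2})$. So $\bar f(t,\cdot)$ is bounded by $Cd/\ell^2$, has integral at most $d$, and is supported within $2\ell^2$ of $g(t)$. For two curves $g^1,g^2$ this gives
\begin{align}\label{eq:overlap}
\eps^{-2}\ip{\bar f^1}{\bar f^2}\le\frac{Cd^2}{\ell\eps^2}\,O=Ck^{-3}\,O,\qquad
O=\ell^{-1}\big|\{t\in[0,1]:|g^1(t)-g^2(t)|\le4\ell^2\}\big| .
\end{align}
By \eqref{eq:replica} and Lemma \ref{lem:walk}, the law of $\bar f$ is invisible. It remains to show that the mean of \eqref{eq:KL} tends to $0$. The difficulty is that under $\Prob_{\bar f}$ the $u_i$ depend on $g$.

Let $\omega_j$ be the restriction of $f-\bar f$ to the $j$-th column of length $\ell$. It depends only on $\xi_j$, $\xi_{j+1}$ and the restriction $g_j$ of $g$ to that column, and it has mean zero given $g$. Under $\Prob_{\bar f}$ the $u_i$ are independent of $(\xi_j)$. Thus only equal or adjacent columns are correlated, and
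\[
\E\sum_i\ip{f-\bar f}{u_i}^2\le3\sum_j\E\,\Xi_j,\qquad \Xi_j=\E_\xi\sum_i\ip{\omega_j}{u_i}^2 .
\]
The variable $\Xi_j$ is a function of $g_j$, the data and the internal randomness of the test. By Bessel's inequality, $\Xi_j\le Cd\ell$.

Let $Q_j$ be the law of $g$ obtained by drawing $X''$ as before and taking $(g(j\ell),g'(j\ell))$ independent of it and uniform in $[-1,1]^2$. For fixed $X''$, the map from $(\alpha,\beta)$ to this pair preserves area. So the law of $g$ is at most $CQ_j$. Let $W_j$ be the likelihood ratio of the law of $\bar f$ under $Q_j$, conditioned on $g_j$. Then
\[
\E\,\Xi_j\le C\,\E_{Q_j}\E_0[W_j\Xi_j].
\]

Given $g_j$, the parts of $g$ to the left and right of the column are independent scaled copies of $X$ plus affine functions. Take $q=k+1$. By \eqref{eq:replica}, H\"older's inequality, \eqref{eq:overlap} and Lemma \ref{lem:walk},
\[
\E_0W_j^q\le\E\big[\exp(Cq^2k^{-3}O)\mid g_j\big]\le C .
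\]
Split according to whether $W_j\le e^3$. This gives
\[
\E\,\Xi_j\le C\,\E_{Q_j}\E_0\Xi_j+Cd\ell\,e^{-3k}.
\]
In the first term on the right, the $u_i$ are independent of $g$. Apply Lemma \ref{lem:radon} to $\omega_j$ for fixed $X''$ and $(\xi_j)$. It bounds this term by $Cd^2\ell^2\,\E_0\sum_i\|u_i\|^2_{L^2(\text{column }j)}$. Summing over $j$, the mean of \eqref{eq:KL} is at most
\[
C\eps^{-2}\big(md^2\ell^2+\eps^3\big)\le Cm(w/\eps)^6k^6+C\eps=o(1).
\]
By Pinsker's inequality and the triangle inequality, the mixture of the laws $\Prob_f^m$ is within $o(1)$ of $\Prob_0^m$ in total variation.
\end{proof}

Solving $m=m_*$ for $w$, and using Theorem \ref{thm:sharp} for $m\ge\eps^{-2}$, gives the three regimes in the introduction. The second case of the last proof works for $w=c\eps^{4/3}$ with any fixed $c>0$, and with $b\varphi$ in place of $\varphi$. So about $\eps^{-2}$ measurements are also necessary on each set $\{\Theta\le\vartheta\}$ near its threshold.

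\subsection{Open Questions}

\noindent\emph{What is the critical width?}

\noindent We have only shown that $0<\gamma<10$. We do not know whether $\gamma$ has a closed form, or whether it is approached by ribbons of constant width.

\medskip
\noindent\emph{What is the constant for the whole class?}

\noindent Theorem \ref{thm:sharp} gives the order $\eps^{4/3}$ on all of $\cE$, but the exact constant only on the sets $\{\Theta\le\vartheta\}$ with $\vartheta\le\vartheta_0$. For large $\vartheta$ a neck has to bend in order to fit into the square. Bending uses up curvature that could otherwise hide the neck.

\medskip
\noindent\emph{Extensions}

\noindent The logarithmic factors in Theorem \ref{thm:budget} are not optimized. Our tests choose their measurements at random, and the trade-off for deterministic measurements may be different.

\end{document}
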